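# Is the normal/logistic sample model identifiable? A short proof by reciprocal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the assignment to a treatment depends on the response, the observed responses follow a weighted version of the population distribution. The main identification theorem of Pfeffermann and Landsman (2011) asserts that a normal population density and a logistic assignment rule can both be recovered from this sample density, provided that their covariates differ. As worded, the assertion is false: every informative model has a mirror image with the same sample density. It is true when the propensity scores are also given, as in the likelihood that those authors maximize. We give a short proof of this version, and determine exactly what the sample density alone identifies. Both results follow from one observation: the reciprocal of the sample density is a positive combination of two reciprocal normal densities.

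## 1. Introduction

In an observational study, the responses in a treatment group reflect both the population model and the rule that placed the units in the group. Before estimating a treatment effect, one needs to know whether the two can be separated. Pfeffermann and Landsman (2011), hereafter PL, compare Irish private and public schools using a normal population model and a logistic rule. The theorem supporting their analysis is their Result 1, which says that the sample pdf determines both components if their covariates differ.

The usual approach to such a theorem is to divide one candidate density by another and examine the tails. The difficult case is then that of logistic slopes with opposite signs. We take reciprocals instead. This turns the product of a normal density and a logistic function into a sum of two terms, so that the proof is a comparison of coefficients. Opposite slopes correspond to listing the two terms in the opposite order.

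This interchange also shows that the theorem needs a correction, so its literal wording cannot be proved. We prove it for the full likelihood used by PL, for all signs of the slopes, including zero. We also list all the exceptions to the literal wording.

Section 2 formulates the problem and gives a counterexample. Section 3 reviews existing results. Section 4 contains the proofs, and Section 5 applies them to the school comparison. Section 6 is a brief summary.

## 2. The model and formulation of the problem

### 2.1. The sample distribution

Fix one treatment. Let $x$ be the covariates of the population model and $v$ those of the probability assignment rule (PAR). Let $z=x\cup v$ list each covariate once. We make the usual assumption of no collinearity: no nonzero affine function vanishes on the set of possible values of $z$. The covariates may be discrete or continuous.

Write $\varphi_{m,\sigma}$ for the $N(m,\sigma^2)$ density. A *pair* $\psi=(\beta_0,\beta,\sigma,\gamma_0,\delta,\gamma)$, with $\sigma>0$, specifies the population pdf and the PAR
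$$
f(y|z)=\varphi_{m,\sigma}(y),\qquad p(y,z)=\frac{1}{1+e^{-a-\delta y}},
$$
where $m=\beta_0+x'\beta$ and $a=\gamma_0+v'\gamma$. The assignment is *informative* if $\delta\neq0$. Put $g=fp$. The *propensity score* and the *sample pdf* are
$$
P(z)=\int g(y|z)\,dy,\qquad f_S(y|z)=\frac{g(y|z)}{P(z)}.
$$
A tilde marks the quantities belonging to a second pair. Equality of sample pdfs or of propensity scores means equality for all $y$ and $z$.

### 2.2. Formulation of the problem

By Result 1 and Definition 1 of PL, different pairs cannot share $f_S$ when $x$ and $v$ differ in at least one covariate. However, let $x$ and $v$ be two distinct scalar covariates. Then
$$
\frac{\varphi_{x+1,1}(y)}{1+e^{v+y}}
= e^{-x-v-1/2}\,\frac{\varphi_{x,1}(y)}{1+e^{-v-y}}. \tag{2.1}
$$
The factor $e^{-x-v-1/2}$ disappears on normalizing in $y$. These two different pairs therefore have the same sample pdf for all $y,x,v$.

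Their propensity scores differ, and this indicates the correction. PL estimate by the full likelihood [their equation (4.3)]. A unit in the treatment group contributes $g=Pf_S$ to it, and any other sampled unit contributes $1-P$. What their analysis requires is thus that $f_S$ and $P$ together determine the pair.

We read "differ in at least one covariate" as the following condition.

* **(D)** Some covariate belongs to exactly one of $x$ and $v$, and its coefficient in $\psi$ is nonzero.

Remark 1 shows that the word "nonzero" cannot be dropped. We impose no such condition on the competing pair.

## 3. Existing results

*Limits of density ratios.* If two pairs share a sample pdf, then $\tilde f/f=(\tilde P/P)\,p/\tilde p$. Whenever both PARs have finite positive limits, at either infinity or at a finite point, so does $\tilde f/f$. This is the content of Lemma 1 of PL, which they relate to Lee and Berger (2001). For logistic rules with opposite slopes, one of the PARs tends to zero in each tail, and the lemma does not apply. PL therefore treat their Result 1 separately, in Supplement D. Their Section 5.2 contains a version of (2.1) without covariates.

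*Nonignorable missing data.* Identification from $g$ is also the problem that arises with missing responses. Wang, Shao and Kim (2014) give an unidentifiable normal/logistic example. The closest work to ours is Miao, Ding and Geng (2016), who treat normal responses under general monotone links, with conditions on the decay of the left tail of the link. They show that $\sigma$ and $|\delta|$ are identified from $g$. Their Corollary 2 gives the exact condition for the logistic link, and they describe the twofold ambiguity when it fails. The statement of our Result 1 follows from their work; our contribution to it is the proof. Cui, Guo and Yang (2017) study generalized linear models.

*Sources of the ingredients.* The link between logistic selection and exponential tilting is standard [Kim and Yu (2011)]. Ordering the components of a sum by their growth, and deducing identifiability from linear independence, are classical devices for finite mixtures [Teicher (1963); Yakowitz and Spragins (1968)]. We know of no earlier application of them to the reciprocal of the sample pdf.

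None of these results is assumed below. We have not seen the supplementary files containing the proofs of PL and of Miao, Ding and Geng, so our comparison is with the methods indicated in their main texts.

## 4. An alternative proof of identifiability

### 4.1. The reciprocal of the sample density

Put
$$
\kappa=\kappa(z)=a+\delta m+\tfrac12\delta^2\sigma^2.
$$
Completing the square gives $e^{a+\delta y}\varphi_{m,\sigma}(y)=e^{\kappa}\varphi_{m+\delta\sigma^2,\sigma}(y)$. Since $1/p=1+e^{-a-\delta y}$, it follows that
$$
\frac1g=\frac{1}{\varphi_{m,\sigma}}+\frac{e^{-\kappa}}{\varphi_{m+\delta\sigma^2,\sigma}}. \tag{4.1}
$$

**Lemma 1.** *The reciprocals of distinct normal densities are linearly independent.*

*Proof.* Distinct densities are not proportional, so the logarithm of the ratio of two distinct normal densities is a nonconstant polynomial. The ratio therefore tends to $0$ or $\infty$ as $y\to\infty$. In a finite linear relation with nonzero coefficients, divide by the fastest growing reciprocal and let $y\to\infty$. Its coefficient must be zero, a contradiction. ∎

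**Lemma 2.** *If two pairs have the same sample pdf, then $\tilde\sigma=\sigma$, and either*

(a) *$\tilde\delta=\delta$ and $\tilde m=m$ for every $z$, or*

(b) *$\tilde\delta=-\delta\ne0$ and $\tilde m=m+\delta\sigma^2$ for every $z$.*

*Proof.* Fix $z$ and put $c=P(z)/\tilde P(z)$. Then $1/\tilde g=c/g$, which by (4.1) reads
$$
\frac{1}{\varphi_{\tilde m,\tilde\sigma}}+\frac{e^{-\tilde\kappa}}{\varphi_{\tilde m+\tilde\delta\tilde\sigma^2,\tilde\sigma}}
=\frac{c}{\varphi_{m,\sigma}}+\frac{c\,e^{-\kappa}}{\varphi_{m+\delta\sigma^2,\sigma}}. \tag{4.2}
$$
All the coefficients are positive, so by Lemma 1 the same normal densities occur on both sides. That is,
$$
\tilde\sigma=\sigma,\qquad \{\tilde m,\ \tilde m+\tilde\delta\sigma^2\}=\{m,\ m+\delta\sigma^2\}.
$$
This gives (a) or (b) at the chosen $z$. Which of them holds depends only on whether $\tilde\delta=\delta$, and hence not on $z$. ∎

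### 4.2. Identification under the full likelihood

**Result 1.** *If a pair satisfies* (D), *no other pair has the same sample pdf and the same propensity scores.*

*Proof.* A pair with the same $f_S$ and $P$ has $\tilde g=g$, and $c=1$ in (4.2). In case (a) of Lemma 2 we have $\tilde f=f$, and hence $\tilde p=g/f=p$.

In case (b), the coefficient of $1/\varphi_{m+\delta\sigma^2,\sigma}$ in (4.2) is $1$ on the left and $e^{-\kappa}$ on the right. So the affine function $\kappa$ vanishes at every $z$. But the covariate in (D) enters $\kappa$ with the nonzero coefficient $\delta\beta_j$ or $\gamma_j$. This contradicts the absence of collinearity. ∎

**Remark 1.** The proof uses (D) only to exclude the case where $\delta\neq0$ and $\kappa\equiv0$. In that case identification does fail, by (4.3) below. For informative assignment we thus recover the necessary and sufficient condition $\kappa\not\equiv0$ of Miao, Ding and Geng (2016). An example of failure, whichever covariates are listed in $x$ and $v$, is $\beta=0$, $\gamma=0$, $\beta_0=0$, $\sigma=\delta=1$, $\gamma_0=-1/2$.

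### 4.3. Identification from the sample pdf alone

Define the *mirror* of $\psi$ as
$$
\psi^*=(\beta_0+\delta\sigma^2,\ \beta,\ \sigma,\ -\gamma_0,\ -\delta,\ -\gamma).
$$

**Result 2.** *The following hold whether or not* (D) *is satisfied.*

(a) *If $\delta\neq0$, exactly two pairs have the sample pdf of $\psi$, namely $\psi$ and $\psi^*$.*

(b) *If $\delta=0$, the pairs having the sample pdf of $\psi$ are those with $\tilde f=f$, $\tilde\delta=0$ and arbitrary $(\tilde\gamma_0,\tilde\gamma)$.*

*Proof.* Passing to $\psi^*$ interchanges $m$ and $m+\delta\sigma^2$, and replaces $\kappa$ by $-\kappa$. By (4.1), $1/g^*=e^{\kappa}/g$, so that
$$
g^*=e^{-\kappa}g,\qquad P^*=e^{-\kappa}P,\qquad f_S^*=f_S. \tag{4.3}
$$

Let $\delta\ne0$, so that $\psi^*\neq\psi$, and suppose $\tilde f_S=f_S$. By Lemma 2, after replacing $\psi$ by $\psi^*$ if necessary, we have $(\tilde m,\tilde\sigma,\tilde\delta)=(m,\sigma,\delta)$. Comparing the two coefficients in (4.2) gives $c=1$ and $\tilde\kappa=\kappa$. Hence $\tilde a=a$ for every $z$, which proves (a).

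If $\delta=0$, Lemma 2 forces $\tilde\delta=0$ and $\tilde f=f$. Conversely, a PAR that does not depend on $y$ cancels from the sample pdf. This proves (b). ∎

**Remark 2.** By Result 2(a), the sample pdf alone identifies the pair when $\delta$ is restricted in advance to be positive, or to be negative. Under this restriction PL's assertion holds as worded, with no condition on the covariates.

**Remark 3.** For $\delta\neq0$, Result 1 remains true if the propensity scores are known only up to a constant factor. Indeed, the only competitor is $\psi^*$, and under (D) the ratio $P^*/P=e^{-\kappa}$ is not constant in $z$.

## 5. Application to the PISA data for Ireland

In both models fitted by PL, school location appears in $v$ and not in $x$. Its estimated coefficient is $1.13$ for private schools and $-1.63$ for public schools (their Table 3). Condition (D) holds at these values, so by Result 1 both fitted pairs are identified under the likelihood that PL maximize. The correction does not invalidate their estimation method.

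The choice of likelihood matters, however. For public schools,
$$
\hat\delta\hat\sigma^2=-2.02\times1.10^2\approx-2.44.
$$
Replacing this pair by its mirror lowers the estimated mean score from $7.05$ to about $4.61$. The estimated difference between private and public schools then changes from $-0.95$ to about $+1.49$.

By (4.3), this replacement leaves unchanged both the conditional sample likelihood [PL, equation (4.2)] and the three goodness-of-fit statistics [PL, equations (4.9)–(4.11)]. Unless the sign of $\delta$ is assumed, it is the information in the propensity scores that decides between the two conclusions.

## 6. Summary remarks

The sample pdf determines an informative normal/logistic pair up to its mirror. The propensity scores remove this ambiguity when the covariates differ.

The proof consists of completing a square, taking one limit and comparing coefficients. It needs no choice of tail according to the signs of the slopes, no asymptotic analysis of the assignment rule and no separate step for the variance. The same equation (4.2) yields both the identification theorem and all the exceptions to its original wording. The argument relies on the form of $1/p$, and so does not replace the results of Miao, Ding and Geng (2016) for other links.

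## References

Cui, X., Guo, J. and Yang, G. (2017). On the identifiability and estimation of generalized linear models with parametric nonignorable missing data mechanism. *Comput. Statist. Data Anal.* **107** 64–80.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *J. Amer. Statist. Assoc.* **106** 157–165.

Lee, J. and Berger, J. O. (2001). Semiparametric Bayesian analysis of selection models. *J. Amer. Statist. Assoc.* **96** 1397–1409.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* **111** 1673–1683. Numbering as in arXiv:1509.03860.

Pfeffermann, D. and Landsman, V. (2011). Are private schools better than public schools? Appraisal for Ireland by methods for observational studies. *Ann. Appl. Stat.* **5** 1726–1751.

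Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* **24** 1097–1116.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39** 209–214.
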